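# Global Position Tracking on SE(3) via Saturated Continuous Feedback: A Sharp Thrust Threshold of π for Symmetric Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines how accurately a vehicle with bounded one-directional thrust and bounded torque can track a position reference globally without hybrid feedback. Accuracy is the ultimate position error, taken uniformly over compact sets of initial states. Every controller whose solutions depend continuously on the initial state is allowed. For a hovering vehicle with thrust-to-weight ratio $\kappa>1$, torque limit $\tau_{\max}$, and equal transverse moments of inertia $J_1=J_2$, the best accuracy is
$$\frac{gJ_1}{\tau_{\max}}\cdot\frac{\max\{\pi-\kappa,0\}}{\kappa-1}$$
up to universal constant factors. For smooth references with bounded derivatives and uniformly upward nominal thrust, such a vehicle can be made arbitrarily accurate if and only if the rate of the nominal thrust direction tends to zero and the thrust limit is at least $\pi$ times the asymptotic peak of the nominal thrust. The factor $\pi$ remains necessary for asymmetric vehicles whose thrust axis has the strictly largest or smallest principal moment. Explicit smooth controllers give the upper bounds for symmetric vehicles.

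## I. Introduction

### A. Motivation and Literature Review

A multirotor or a rocket produces force along one body axis, so its position is steered through its attitude. On $\mathrm{SO}(3)$, no equilibrium is globally asymptotically stable under continuous feedback [2], and discontinuous memoryless feedback offers no robust remedy [3]. Global tracking designs are therefore usually hybrid [4], [5]. Martins, Cardeira, and Oliveira extended such designs to prescribed limits on both thrust and torque [6]. In [1], they obtained global asymptotic and semi-global exponential tracking of position and heading under these limits.

The classical obstruction concerns the attitude, and it leaves open whether hybrid feedback improves the tracking of position. With a known model and unconstrained inputs, the smooth law of Aguiar and Hespanha [7] brings the position error into an arbitrarily small ball from every initial state. An obstruction for position must thus involve the actuation limits. The topological tests in [8] give no bound on this error. Recent work on practical tracking with one-directional thrust [9] and on semi-global predictive control [10] concerns particular designs. No earlier result appears to quantify the position error that continuity itself imposes.

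### B. Contributions

This work answers that question for *symmetric* vehicles, meaning those with $J_1=J_2$. The error is measured uniformly over compact sets of initial states, and the references satisfy Assumption 1.

1. At hover, the least error under continuous control is determined up to universal factors for every thrust-to-weight ratio above one. It vanishes exactly when this ratio is at least $\pi$, whatever the torque limit.
2. The references that can be tracked arbitrarily well are characterized. If the nominal thrust direction keeps turning, no finite actuation limits suffice.
3. The factor $\pi$ is also necessary for asymmetric vehicles that thrust along the strictly major or minor axis, including the vehicle simulated in [1].

The constant has a simple origin. Under continuous control, some solution is upside down at any given time. It can hold its position only by tumbling quickly, which turns at most a fraction $1/\pi$ of the thrust limit into lift. The converse requires a continuous family of motions that contains every attitude and always supports the weight. It is built from cones that open from an upright spin into a somersault and then close into the opposite upright spin.

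The outer loop uses the filters and forward-projected coordinates of [1], with a sum of saturations in the manner of [11], [12]. Hovering on a spinning motion and pulsing the thrust with the spin are known from [13], [14]. The correctors are a standard device of averaging [15].

### C. Organization

Sections II and III fix the notation and the problem. Section IV proves the lower bounds. Section V prepares the feedback loops, and Section VI builds the controllers and states the characterization. Section VII gives examples, and Section VIII concludes.

## II. Notation and Preliminaries

The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, the Euclidean norm is $\|\cdot\|$, and $[x]_\times y=x\times y$. Subscripts $1,2,3$ denote components, $s_+=\max\{s,0\}$, and $\mathbb B_\infty^n=[-1,1]^n$. The positive constants $c,C$ may change from line to line.

**Definition 1.** The saturation $\sigma$ is a fixed smooth odd function with $0\le\sigma'\le1$, $|\sigma|\le2$, and $\sigma(s)=s$ for $|s|\le1$. It acts on vectors componentwise. □

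**Definition 2.** An *essential family* is a continuous map $(R,h):\mathrm{SO}(3)\to\mathrm{SO}(3)\times\mathbb R^3$ whose first component is homotopic to the identity. □

For $h\neq0$, write $n=h/\|h\|$ and $\mu=R^\top n$.

**Lemma 1.** *An essential family contains every attitude. If $h$ vanishes nowhere on it, then at least one of the maps $n,\mu$ is onto $\mathbb S^2$.*

*Proof.* The map $R$ has degree one, so it is onto. If neither $n$ nor $\mu$ is onto, both are null-homotopic. Since $n=R\mu$, the map $R_0\mapsto R_0e_3$ is then null-homotopic. Its composition with the covering $\mathbb S^3\to\mathrm{SO}(3)$ is the Hopf map, which is not null-homotopic [16]. ∎

## III. Problem Statement

The vehicle obeys
$$\ddot p=-ge_3+\frac TmRe_3,\qquad \dot R=R[\omega]_\times,\qquad J\dot\omega=J\omega\times\omega+\tau,\tag{1}$$
with state $x=(p,\dot p,R,\omega)$ and inertia $J=\operatorname{diag}(J_1,J_2,J_3)\succ0$. A measurable input is *admissible* if $0\le T\le T_{\max}$ and $\|\tau\|\le\tau_{\max}$. The torque box of [1] lies between two balls, so the lower and upper bounds below apply to it with the outer and inner radius, respectively.

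For a reference $p_d$, set
$$\tilde p=p-p_d,\qquad f=\ddot p_d+ge_3,\qquad \alpha=\|f\|,\qquad \rho=f/\alpha,$$
$$\bar\alpha=\limsup_{t\to\infty}\alpha(t),\qquad \kappa=\frac{T_{\max}}{m\bar\alpha}.$$
At *hover*, $p_d$ is constant and $\kappa$ is the thrust-to-weight ratio.

**Assumption 1.** The reference is smooth, $f$ and its first three derivatives are bounded, $\inf_t f_3(t)>0$, and $\kappa>1$. □

Assumption 1 holds throughout.

**Definition 3.** A controller assigns an admissible input on $[0,\infty)$ to each initial state $x_0$. It is *continuous* if the resulting solution $x(t;x_0)$ is continuous in $(t,x_0)$. Its *accuracy* is
$$\sup_{K\text{ compact}}\ \limsup_{t\to\infty}\ \sup_{x_0\in K}\|\tilde p(t;x_0)\|.\tag{2}$$
□

This class includes static, dynamic, and time-varying locally Lipschitz feedback. It allows knowledge of the model and of the future reference.

Any $\mathcal{KL}$ estimate with residual $\varepsilon$ gives accuracy at most $\varepsilon$. In particular, [1, Theorem 4] gives accuracy zero at hover by hybrid feedback for every $\kappa>1$. The uniformity in (2) matters: the lower bounds assert that errors occur arbitrarily late from a fixed compact set, not that an individual solution fails to converge.

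**Problem 1.** Determine the infimum $\varepsilon^*$ of (2) over all continuous controllers. □

Measure time in units of $(J_1/\tau_{\max})^{1/2}$ and length in units of
$$\ell=gJ_1/\tau_{\max}.$$
After rescaling the inputs and $J$, one may take $m=g=J_1=\tau_{\max}=1$. All proofs and designs use this normalization. With $b=Re_3$, $h=RJ\omega$, and $u=R\tau$,
$$\ddot{\tilde p}=Tb-f,\qquad \dot h=u,\qquad \|u\|\le1.\tag{3}$$
A symmetric vehicle also satisfies
$$\dot b=h\times b.\tag{4}$$

## IV. Limits of Continuous Position Tracking

Start the vehicle with $\tilde p=\dot{\tilde p}=\omega=0$ and an arbitrary attitude $R_0$. Under a continuous controller, $R_0\mapsto(R(t),h(t))$ is an essential family for each $t$, with time as the homotopy. The lower bounds use only these initial states.

**Theorem 1.** *For a symmetric vehicle at hover with $1<\kappa<\pi$,*
$$\varepsilon^*\ge\frac{3\ell}{4\kappa}\Big(1-\frac\kappa\pi\Big)^2
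\qquad\text{and}\qquad
\varepsilon^*\ge c\,\ell\,\frac{\pi-\kappa}{\kappa-1},\tag{5}$$
*where $c>0$ is universal.*

*Proof.* Let $S=\max\{3,1/(4(\kappa-1))\}$ and take any $t_0\ge S$. By Lemma 1, some solution has $b(t_0)=-e_3$. Shift time so that $t_0=0$. It suffices to bound $\varepsilon=\max_{[-S,S]}\|\tilde p\|$ from below. Put $N=\|h(0)\|$ and
$$D(s)=\int_{-s}^s(s-|t|)\,(b_3(t))_+\,dt.$$
Since $\ddot{\tilde p}_3\le\kappa(b_3)_+-1$,
$$4\varepsilon\ge2\tilde p_3(0)-\tilde p_3(s)-\tilde p_3(-s)\ge s^2-\kappa D(s),\qquad 0<s\le S.\tag{6}$$

*Step 1: comparison with free rotation.* Let $b^0(t)=-\exp(t[h(0)]_\times)e_3$. From (4) and $\|h(t)-h(0)\|\le|t|$, it follows that $\|b-b^0\|\le t^2/2$. For $N>0$,
$$b^0_3=-n_3(0)^2-(1-n_3(0)^2)\cos Nt,$$
so $(b_3)_+\le(-\cos Nt)_++t^2/2$.

Define $q$ by $q(0)=q'(0)=0$ and $q''(\theta)=(-\cos\theta)_+-1/\pi$. On $[0,\pi]$, the function $q'$ is convex and vanishes at both ends. Thus $q$ is even, $2\pi$-periodic, and nonpositive. Integration gives
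$$D(s)\le\frac{s^2}\pi+\frac{2q(Ns)}{N^2}+\frac{s^4}{12}\le\frac{s^2}\pi+\frac{s^4}{12}.\tag{7}$$
The last bound also holds for $N=0$. Taking $s^2=6(1-\kappa/\pi)/\kappa$ in (6) proves the first inequality in (5).

*Step 2: small thrust margin.* By (7), $D(1)<1/2$. For $s\ge1$, one has $s-|t|\ge s(1-|t|)$, and hence $s^2-D(s)\ge s(1-D(1))\ge s/2$. Then (6) yields $4\varepsilon\ge s/2-(\kappa-1)s^2$. If $\kappa\le5/4$, the choice $s=1/(4(\kappa-1))$ gives
$$\varepsilon\ge\frac1{64(\kappa-1)}.$$
It remains to prove $\varepsilon\ge c(\pi-\kappa)$.

*Step 3: bounded spin.* For $|t|\le1/(N+1)$, the vector $b$ turns by at most one radian, so $b_3<0$. Therefore
$$4\varepsilon\ge(N+1)^{-2}.\tag{8}$$
This settles all $N$ below any fixed constant.

*Step 4: fast spin.* For large $N$, one has $\|h\|=N+O(1)$ and $\|\dot n\|=O(N^{-1})$ on $[-1,1]$. Write $b_3=P+\operatorname{Re}\zeta$, where
$$P=(n\cdot b)\,n_3,\qquad \zeta=e_3\cdot\big(b-(n\cdot b)n\big)-i\,e_3\cdot(n\times b).$$
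Then $|\zeta|\le1$ and $\dot\zeta=i\|h\|\zeta+O(N^{-1})$. The two factors of $P$ are opposite at $t=0$ and vary by $O(N^{-1})$. Hence
$$P\le\tfrac14(n\cdot b+n_3)^2\le CN^{-2}.$$
Also, $P=-n_3(0)^2+O(N^{-1})$ and $|\zeta|=1-n_3(0)^2+O(N^{-1})$.

If $n_3(0)^2\ge2/3$, then $b_3<0$ on $[-1,1]$ and $D(1)=0$. Otherwise $|\zeta|\ge1/4$, and $\zeta=-|\zeta|e^{i\psi}$ with $\dot\psi=\|h\|+O(N^{-1})$. In this case,
$$(b_3)_+\le1/\pi+q''(\psi)+CN^{-2}.$$
With $w=1-|t|$, integration by parts gives
$$\begin{aligned}
\int_{-1}^1w\,q''(\psi)\,dt
&=-\int_{-1}^1\frac d{dt}\Big(\frac w{\|h\|}\Big)q'(\psi)\,dt+O(N^{-2})\\
&=-\frac1{N^2}\int_{-1}^1\dot w\,\frac d{dt}q(\psi)\,dt+O(N^{-2})=O(N^{-2}),
\end{aligned}$$
because $q$ is bounded and $\dot w$ is constant on each half of the interval.

In both cases $D(1)\le1/\pi+CN^{-2}$. By (6) and (8),
$$1-\kappa/\pi\le4\varepsilon+CN^{-2}\le C\varepsilon.\qquad∎$$

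For moving references and asymmetric vehicles, the argument uses the whole family rather than one inverted solution.

**Theorem 2.** *Each of the following conditions implies $\varepsilon^*>0$:*

*(a) $\kappa<\pi$, and either $J_1=J_2$, or $J_3>\max\{J_1,J_2\}$, or $J_3<\min\{J_1,J_2\}$;*

*(b) $J_1=J_2$, and $\dot\rho(t)$ does not tend to zero.*

*Proof. Step 1: a limit reference.* Choose $t_k\to\infty$ with $\alpha(t_k)\to\bar\alpha$ in case (a), and with $\inf_k\|\dot\rho(t_k)\|>0$ in case (b). Along a subsequence, $f(t_k+\cdot)\to f_\infty$ in $C^1[0,1]$. Put
$$\rho_\infty=f_\infty/\|f_\infty\|,\qquad e=\rho_\infty(0),\qquad \nu=\|\dot\rho_\infty(0)\|.$$
In case (b), let $\Delta=1$. In case (a), choose $\Delta\in(0,1]$ so small that
$$\frac1\Delta\int_0^\Delta e\cdot f_\infty\,dt>\frac{T_{\max}}\pi.\tag{9}$$

Fix $p_\infty$ with $\ddot p_\infty=f_\infty-e_3$. Let $\mathcal S_\varepsilon$ consist of the initial values $(R,h)$ of admissible motions with $\|p-p_\infty\|\le\varepsilon$ on $[0,\Delta]$.

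Up to affine functions of time, $p_d(t_k+\cdot)$ converges uniformly to $p_\infty$. Adding such a function to $p$ preserves (1). Thus, for large $k$, a solution with $\|\tilde p\|\le\varepsilon/2$ on $[t_k,t_k+\Delta]$ has $(R,h)(t_k)\in\mathcal S_\varepsilon$. It suffices to find $\varepsilon>0$ such that $\mathcal S_\varepsilon$ contains no essential family.

*Step 2: limits of accurate motions.* Take motions as in the definition of $\mathcal S_{\varepsilon_j}$, with $\varepsilon_j\to0$. Their accelerations are bounded, so $T_jb_j\to f_\infty$ weakly-$*$. Along a subsequence, $T_j\to T\ge0$ weakly-$*$ and one of two cases occurs.

- *Slow case: $h_j(0)$ is bounded.* Then $(R_j,h_j)$ converges uniformly, and the limit satisfies $Tb=f_\infty$. Hence $b=\rho_\infty$ and
$$b(0)=e,\qquad \|\omega(0)\times e_3\|=\nu.\tag{10}$$
- *Fast case: $\|h_j(0)\|\to\infty$.* Since $\|\dot n_j\|\le1/\|h_j\|$, the functions $n_j$ converge uniformly to a constant $n_\infty$.

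*Step 3: proof of (b).* As $\rho_\infty$ is not constant, there is a unit vector $n^*$ such that $n^*\cdot f_\infty$ changes sign. In the fast case, (4) shows that $n_j\cdot b_j$ converges uniformly to a constant $\lambda$ along a subsequence. Then $n_\infty\cdot f_\infty=\lambda T$, so $n_\infty\ne n^*$. Moreover $|\lambda|<1$, since otherwise $\rho_\infty$ would be constant.

Consequently there are $H,\delta>0$ such that, for small $\varepsilon$, every point of $\mathcal S_\varepsilon$ with $\|h\|\ge H$ satisfies
$$n\ne n^*,\qquad \|n\times b\|\ge\delta.$$
Increase $H$ until $\delta H>\nu$. Since $\|h\times b\|=\|\omega\times e_3\|$, (10) shows that, for small $\varepsilon$, no point of $\mathcal S_\varepsilon$ has $\|h\|=H$. It also shows that no point has both $\|h\|\le H$ and $b=-e$.

An essential family in $\mathcal S_\varepsilon$ contains a point with $b=-e$. By connectedness, it lies in $\{\|h\|>H\}$. There $n$ omits $n^*$ and $\mu$ omits $e_3$, contrary to Lemma 1.

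*Step 4: fast limits in case (a).* Put $k_i=1/J_i$. If $J_1=J_2$, let $\gamma=0$. Otherwise label the transverse axes so that $J_2$ is the intermediate moment, and let $\gamma=(k_1-k_2)/(k_2-k_3)>0$. Free rotation with unit momentum obeys
$$R'=R[J^{-1}\mu]_\times,\qquad \mu'=\mu\times J^{-1}\mu,\tag{11}$$
and conserves $Q(\mu)=\gamma\mu_1^2-\mu_3^2$.

Along an admissible motion, the derivative of $(R,\mu)$ is $\|h\|$ times the field (11), plus $O(1/\|h\|)$. In the fast case, pass to a subsequence along which $Q(\mu_j)$ tends uniformly to a constant $Q_\infty$ and the time distributions of $(R_j,\mu_j)$ tend to a probability measure $\mathfrak m$.

If $\mathcal L$ denotes differentiation along (11), every smooth function $G$ satisfies $\dot G=\|h_j(0)\|\mathcal LG+O(1)$. Hence $\int\mathcal LG\,d\mathfrak m=0$, so $\mathfrak m$ is invariant under (11). It is supported on $\{R\mu=n_\infty,\ Q=Q_\infty\}$, and (9) gives
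$$\int(e\cdot b)_+\,d\mathfrak m>1/\pi.\tag{12}$$
Three situations are impossible.

(i) *$Q_\infty=0$.* This level of $Q$ consists of equilibria with $\mu_3=0$ and, if $\gamma>0$, four heteroclinic arcs. The arcs carry no invariant mass, by Poincaré recurrence. At the equilibria, $b$ traverses a great circle uniformly. The mean of $(e\cdot b)_+$ is then at most $1/\pi$, contrary to (12).

(ii) *$Q_\infty<0$ and $b_j(0)=-e$ for all $j$.* Here $\mu_3=n\cdot b$ stays away from zero, with a fixed sign $\varsigma$ along a subsequence. Weak convergence and continuity give $\varsigma\,n_\infty\cdot f_\infty\ge0$ on $[0,\Delta]$. The initial condition gives $\varsigma\,n_\infty\cdot e<0$, a contradiction.

(iii) *$Q_\infty>0$ and $n_\infty=e$.* Now $e\cdot b=\mu_3$ on the support of $\mathfrak m$. Along (11),
$$\mu_2'=(k_1-k_3)\mu_1\mu_3,\qquad \mu_3'=-(k_1-k_2)\mu_1\mu_2.$$
Thus $\mu_3=r\cos\theta$, with constant $r\le1$ and with $|\theta'|$ proportional to
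$$|\mu_1|=\big((Q_\infty+r^2\cos^2\theta)/\gamma\big)^{1/2}.$$
The time density of $\theta$ is therefore a nonincreasing function of $|\cos\theta|$. By Chebyshev's integral inequality, the mean of $|\mu_3|$ is at most $2r/\pi$. The mean of $(\mu_3)_+$ is half the mean of $|\mu_3|$, again contrary to (12).

*Step 5: proof of (a).* Choose $H$ so large that $\|h\|\ge H$ and $\|\omega\times e_3\|=\nu$ imply $Q<0$. Let $U=\{\|h\|>H,\ Q>0\}$. For small $\varepsilon$:

- $\mathcal S_\varepsilon$ does not meet $\partial U$;
- every point of $\mathcal S_\varepsilon$ with $b=-e$ lies in $U$;
- no point of $\mathcal S_\varepsilon\cap U$ has $n=e$.

Indeed, consider counterexamples with $\varepsilon_j\to0$. The slow case is excluded each time by (10) and the choice of $H$. The fast case is excluded by (i), by (i) and (ii), and by (i) and (iii), respectively.

An essential family in $\mathcal S_\varepsilon$ thus meets $U$ and, being connected, lies in $U$. There $n$ omits $e$ and $\mu$ omits $e_3$, contrary to Lemma 1. ∎

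**Remark 1.** The bounds extend to admissible discontinuous memoryless feedback, measurable in time, if (2) is taken over its Krasovskii solutions. Interpolate the feedback in $x$ by smooth partitions of unity with vanishing mesh. By convexity, each interpolant is an admissible continuous controller. The error levels and time windows above do not depend on the controller. Since (1) is affine in the inputs, a subsequence of the solutions that reach these levels converges to a Krasovskii solution that does so too. □

## V. Filtered Saturated Position and Momentum Tracking

The designs share an outer loop. It acts on error signals $\hat p,\hat v$ that satisfy
$$\dot{\hat p}=\hat v+d_1,\qquad \dot{\hat v}=u_f+d_2,\tag{13}$$
with perturbations $d_1,d_2$. Following [1], introduce
$$\dot u_f=u_s-u_f,\qquad \dot u_s=\bar u-u_s,$$
$$z=\hat v+u_f+u_s,\qquad y=\hat p+2\hat v+u_f+z.$$
Then $\dot z=\bar u+d_2$ and $\dot y=z+\bar u+d_1+3d_2$. For a level $M>0$, set
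$$\bar u=-M\sigma(z/M)-\tfrac14M\sigma(y/M).\tag{14}$$
The filter states start in the invariant box $3M\mathbb B^6_\infty$. Hence $\|u_f\|\le6M$, and $\dot u_f,\ddot u_f=O(M)$.

Below, *eventually* means after a time that is uniform over any given compact set of initial states. Put $\bar d=\|d_1\|+3\|d_2\|$.

**Lemma 2.** *There is a universal $C$ with the following properties.*

*(a) If $0<\delta\le M/16$ and eventually $\bar d\le\delta$, then eventually $\|\hat p\|\le C\delta$.*

*(b) Let $I\ge M$ and $L=112(I/M)^2$. Suppose that eventually $\bar d\le M/8+w$, where $w\ge0$ and $\int_t^{t+L}w\le I$. Then eventually $\|\hat p\|\le CI^2/M$.*

*Proof.* Work componentwise and rescale so that $M=1$. With $\zeta=(|z|-1)_+$,
$$\frac d{dt}|z|\le-\sigma(|z|)+\tfrac14\sigma(|y|)+\bar d,\qquad
\frac d{dt}|y|\le-\tfrac14\sigma(|y|)+\zeta+\bar d$$
almost everywhere. Also, $\hat p$ is a fixed linear combination of $y,z,u_f,u_s$.

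(a) The first inequality gives $\zeta=0$ eventually. The second then gives $|y|\le8\delta$, after which the first gives $|z|\le4\delta$. Thus $|\bar u|\le6\delta$, and the filter states are eventually bounded by $7\delta$.

(b) Suppose a scalar function satisfies $\dot V\le-c_0+W$ whenever $V>V_0$, where $W\ge0$ and $\int_t^{t+L}W\le B\le c_0L/2$. On an interval $(s,t)$ where $V>V_0$,
$$V(t)-V(s)\le B-c_0(t-s)/2.$$
Hence $V\le V_0+B$ eventually.

Since $\dot\zeta\le-1/4+w$ when $\zeta>0$, this comparison gives $\zeta\le I$ eventually. Integrating $\frac d{dt}(\zeta^2/2)\le-\zeta/4+Iw$ then gives $\int_t^{t+L}\zeta\le6I^2$. For $|y|>1$, one has $\frac d{dt}|y|\le-1/8+\zeta+w$. The comparison with $B=7I^2=L/16$ yields $|y|\le1+7I^2$ eventually. ∎

The inner loop regulates angular momentum, which evolves in $\mathbb R^3$ and is free of topological obstruction. Let $h_d$ be a smooth function of $b$, time, and the controller states. Let $u_d$ be its time derivative computed with $\dot b$ replaced by $h_d\times b$. With $\tilde h=h-h_d$, apply
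$$\tau=R^\top u,\qquad u=u_d-\frac{\tilde h}{2\sqrt{1+\|\tilde h\|^2}}.\tag{15}$$

**Lemma 3.** *Let $J_1=J_2$ and $N\ge1$. If*
$$\|h_d\|\le2N,\qquad \|D_bh_d\|\le\frac1{52N},\qquad \|u_d\|\le\frac14,$$
*then $\|u\|<1$, and $\tilde h\to0$ uniformly over compact sets of initial states.*

*Proof.* The bound on $u$ is immediate. For $\|h\|\ge10N$,
$$\frac d{dt}\|h\|\le\frac14-\frac{\|h\|-2N}{2(1+\|h\|+2N)}\le\frac14-\frac4{13}<0.$$
Thus eventually $\|\tilde h\|\le12N$. Since $\dot h_d=u_d+D_bh_d(\tilde h\times b)$, from then on
$$\frac d{dt}\|\tilde h\|\le-\Big(\frac1{26N}-\frac1{52N}\Big)\|\tilde h\|.\qquad∎$$

## VI. Smooth Saturated Global Position Tracking

In this section $J_1=J_2$. The commanded force is $a=f+u_f$, and $a_3>0$ for small $M$. Let $F$ be the shortest rotation taking $e_3$ to $a/\|a\|$. It is a smooth function of that direction on the closed upper hemisphere.

### A. Thrust Ratios Near or Above π

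Assume $\dot\rho\to0$. Since $\rho^{(3)}$ is bounded, also $\ddot\rho\to0$. For a large spin rate $N$, set
$$\eta=\frac1{200N^2},\qquad M=\frac{\bar\alpha\eta}{112}.$$
A controller state $\varphi\in[0,\pi]$ tilts the spin axis away from $a$. Define
$$E=F\exp(-\varphi[e_2]_\times),\qquad \beta=E^\top b=(r\cos\psi,\ r\sin\psi,\ \beta_3),$$
where $r=(1-\beta_3^2)^{1/2}$. Then
$$E^\top a=\|a\|(\sin\varphi,0,\cos\varphi).\tag{16}$$

Fix a smooth function $\chi(\beta_3)\in[0,1]$ that equals one for $|\beta_3|\le3/4$ and zero for $|\beta_3|\ge7/8$. The functions
$$w=1+\eta\beta_1,\qquad \Theta=\tfrac12+\tfrac12\chi\tanh(\Lambda\cos\psi)$$
are smooth on $\mathbb S^2$, and $0<\Theta<1$. The function $\Theta$ shapes the thrust pulse, and $w$ slows the rotation during the pulse.

Let $\langle\cdot\rangle$ denote the mean over $\psi$. The number $\lambda=\frac12\langle\cos\psi\tanh(\Lambda\cos\psi)\rangle$ increases to $1/\pi$ as $\Lambda\to\infty$. Choose $\Lambda$ so that $\lambda\ge1/\pi-\eta/16$. Direct integration gives
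$$\langle w\Theta\beta\rangle=\Big(r\chi\lambda+\frac{\eta r^2}4,\ 0,\ \beta_3\big(\tfrac12+\eta r\chi\lambda\big)\Big)=A\,(\sin\Phi,0,\cos\Phi),\tag{17}$$
which defines $A(\beta_3)>0$ and $\Phi(\beta_3)\in[0,\pi]$. The key estimate is
$$A(\beta_3)\ge\frac1\pi+\frac\eta{16}\qquad\text{for all }\beta_3\in[-1,1].\tag{18}$$
For $|\beta_3|\ge3/4$, it follows from $A\ge3/8$. Otherwise $\chi=1$ and $r\ge1/2$. The first component in (17) is then at least $r(1/\pi+\eta/16)$, and the third has modulus at least $|\beta_3|/2$. Since $r^2+\beta_3^2=1$, (18) follows. In particular, $1/A$ and $\Phi$ are smooth, with derivative bounds independent of $N$ and $\Lambda$.

The commands are
$$T=\frac{\|a\|\,\Theta(\beta)}{A(\beta_3)},\qquad h_d=\frac N{w(\beta)}Ee_3,\qquad \dot\varphi=-M\sigma\Big(\frac{\varphi-\Phi(\beta_3)}M\Big).\tag{19}$$
The controller does not prescribe the opening of the cone traced by $b$. It tilts the spin axis until the mean force on the current cone equals $a$.

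The outer loop must ignore the ripple caused by the pulses. For a smooth function $G$ on $\mathbb S^2$ with $\langle wG\rangle=0$, define
$$\hat G(\beta)=\frac1{2\pi}\int_0^{2\pi}(\theta-\pi)\,(wG)\big(e^{\theta[e_3]_\times}\beta\big)\,d\theta,\qquad \mathcal PG=\hat G-\langle w\hat G\rangle.$$
Then $\mathcal PG$ is smooth, $\partial_\psi\mathcal PG=wG$, and $\langle w\mathcal PG\rangle=0$. By (17), this operator can be applied repeatedly:
$$\Psi_0=\frac{\Theta\beta}A-(\sin\Phi,0,\cos\Phi),\qquad \Psi_j=\mathcal P\Psi_{j-1}\quad(j=1,2,3).$$

The functions $\Psi_1,\Psi_2,\Psi_3$ have $C^1$ bounds independent of $N$ and $\Lambda$. This is clear on the caps $|\beta_3|\ge7/8$, where $\Theta=1/2$. On the remaining band, use the coordinates $(\beta_3,\psi)$. There $\Psi_0$ and $\partial_{\beta_3}\Psi_0$ are uniformly bounded, $\mathcal P$ preserves this property, and $\partial_\psi\Psi_j=w\Psi_{j-1}$.

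With $Y_j=E\Psi_j(\beta)$, feed (14) with
$$\begin{aligned}
\hat p&=\tilde p-\frac{\|a\|}{N^2}Y_2+\frac{2\dot\alpha}{N^3}Y_3,\\
\hat v&=\dot{\tilde p}-\frac{\|a\|}NY_1+\frac{\dot\alpha}{N^2}Y_2-\frac{\ddot\alpha}{N^3}Y_3.
\end{aligned}\tag{20}$$

Finally, choose $t_*$ such that $\alpha\le\bar\alpha+M$ and $\|\dot\rho\|+\|\ddot\rho\|\le M$ for $t\ge t_*$. Apply $(T,\tau)=(T_{\max}/2,0)$ until $t_*$, and pass to the inputs (15), (19) by a smooth convex combination over $[t_*,t_*+1]$. At hover this initial stage is omitted, and the controller is time-invariant.

**Theorem 3.** *Let $J_1=J_2$ and $\dot\rho\to0$. There are $N_0,C$, depending only on the normalized reference, with the following property. If*
$$N\ge N_0\qquad\text{and}\qquad\kappa\ge\pi-\frac1{800N^2},$$
*then the smooth controller above is admissible and has accuracy at most $C\ell/N^2$. At hover, $N_0$ and $C$ are universal.*

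*Proof.* All implied constants are independent of $N$, $\Lambda$, and the initial state.

*Step 1: admissibility.* The interval $[0,\pi]$ is invariant for $\varphi$. For $t\ge t_*$, one has $\|a\|\le\bar\alpha+7M=\bar\alpha(1+\eta/16)$. By (18),
$$0<T\le\pi\bar\alpha\,\frac{1+\eta/16}{1+\pi\eta/16}\le\bar\alpha\Big(\pi-\frac\eta4\Big)\le T_{\max}.$$

Write $\dot E=E[\Omega]_\times$. The vector $a$ has the direction of $\rho+u_f/\alpha$, whose first two derivatives are $O(M)$. Since $|\dot\varphi|\le2M$, it follows that $\Omega=O(N^{-2})$. Therefore
$$\|h_d\|\le2N,\qquad \|D_bh_d\|\le\frac{N\eta}{(1-\eta)^2},\qquad \|u_d\|\le\frac{N^2\eta}{(1-\eta)^3}+O(N^{-1}).$$
Lemma 3 applies for large $N$. The torque is admissible, and eventually $\|\tilde h\|\le N^{-3}$. The remaining estimates hold from that time on.

*Step 2: alignment of the mean force.* By (4),
$$\dot\beta=\frac Nw\,e_3\times\beta+(E^\top\tilde h-\Omega)\times\beta.\tag{21}$$
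Hence $e_3\times\beta=\dot\beta/N+O(N^{-2})$ and
$$\dot\beta_3=\Omega\cdot(e_3\times\beta)+O(N^{-3})=\frac{\Omega\cdot\dot\beta}N+O(N^{-3}).\tag{22}$$

Let $\tilde\varphi=\varphi-\Phi(\beta_3)$. Then $\dot\beta_3$ and $\dot{\tilde\varphi}$ are $O(N^{-2})$. Since $|\ddot\varphi|\le|\dot{\tilde\varphi}|$, also $\dot\Omega=O(N^{-2})$. Define
$$\hat\varphi=\tilde\varphi+\frac{\Phi'(\beta_3)\,\Omega\cdot\beta}N=\tilde\varphi+O(N^{-3}).$$
By (22), the terms containing $\Omega\cdot\dot\beta$ cancel in its derivative, leaving
$$\dot{\hat\varphi}=\dot\varphi+O(N^{-3})=-M\sigma(\hat\varphi/M)+O(N^{-3}).$$
For large $N$, the remainder is smaller than $M/2$. Thus eventually $\tilde\varphi=O(N^{-3})$.

*Step 3: position error.* From (16) and (19),
$$Tb=a+\|a\|Y_0+O(N^{-3}).$$
The $C^1$ bounds and (21) give $\dot Y_j=NY_{j-1}+O(N^{-2})$ for $j=1,2,3$. Moreover, $\frac d{dt}\|a\|=\dot\alpha+O(N^{-2})$. Differentiating (20) and substituting these identities yields
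$$\dot{\hat p}=\hat v+O(N^{-3}),\qquad \dot{\hat v}=u_f+O(N^{-3}).$$
As $M$ is a fixed multiple of $N^{-2}$, Lemma 2(a) applies for large $N$. Eventually $\hat p=O(N^{-3})$, and (20) gives $\tilde p=O(N^{-2})$. ∎

### B. Thrust Ratios Below π

With little excess thrust, sustained tumbling cannot support the weight. The second design uses the classical dipole field on $\mathbb S^2$, whose orbits leave the upright direction at most once.

Consider hover with $1<\kappa\le\pi$. For small universal constants $\gamma,M_0>0$, let $M=M_0(\kappa-1)$. Now put $\dot F=F[\Omega]_\times$, $\beta=F^\top b$, and $\xi=\beta-e_3$. Define
$$X=\frac{\xi_1\xi-\frac12\|\xi\|^2e_1}{\sqrt{\|\xi\|^2+(M/48)^2}},\qquad h_d=F(\Omega+\gamma\,\beta\times X),\qquad T=\|a\|.\tag{23}$$
Use (14) and (15) with $\hat p=\tilde p$ and $\hat v=\dot{\tilde p}$.

**Theorem 4.** *For a symmetric vehicle at hover with $1<\kappa\le\pi$, this smooth time-invariant controller is admissible and has accuracy at most $C\ell/(\kappa-1)$, where $C$ is universal.*

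*Proof.* For small $M_0$, one has $0<T\le1+6M\le\min\{\kappa,2\}$. The field $X$ and its first derivative are bounded uniformly in $M$, and $\Omega,\dot\Omega=O(M)$. Thus $h_d$, $D_bh_d$, and $u_d$ are $O(\gamma+M_0)$. Lemma 3 applies with $N=1$.

Since $\beta\cdot\xi=\|\xi\|^2/2$ and $\xi_1=\beta_1$, the field $X$ is tangent to the sphere. Consequently,
$$\dot\beta=\gamma X+(F^\top\tilde h)\times\beta.$$
When $\tilde h=0$, the components $\xi_2,\xi_3$ obey the same scalar linear equation. Each orbit therefore lies on a circle through the equilibrium $e_3$, and has length at most $2\pi$. Since $\tilde h\to0$ uniformly, Gronwall's inequality shows that, for any fixed $L$, eventually
$$\gamma\int_t^{t+L}\|X\|\,dt'\le7.$$

The numerator of $X$ has norm $\|\xi\|^2/2$, so $\|\xi\|\le M/48+2\|X\|$. In (13), $d_1=0$ and $d_2=\|a\|F\xi$. Hence $\bar d\le M/8+12\|X\|$. Lemma 2(b), with $I=84/\gamma$, gives $\|\tilde p\|\le C/M$ eventually. ∎

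### C. Characterization

**Theorem 5.** *Let $J_1=J_2$ and let Assumption 1 hold. For every $\tau_{\max}>0$,*
$$\varepsilon^*=0\quad\Longleftrightarrow\quad \kappa\ge\pi\ \text{ and }\ \lim_{t\to\infty}\dot\rho(t)=0.$$
*At hover, there are universal constants $c,C>0$ such that, for every $\kappa>1$,*
$$c\,\frac{gJ_1}{\tau_{\max}}\,\frac{(\pi-\kappa)_+}{\kappa-1}\ \le\ \varepsilon^*\ \le\ C\,\frac{gJ_1}{\tau_{\max}}\,\frac{(\pi-\kappa)_+}{\kappa-1}.$$
*Both statements remain true if the infimum is restricted to smooth dynamic feedback with $T>0$, taken time-invariant at hover.*

*Proof.* Theorem 2 gives necessity in the equivalence. Theorem 3, with $N\to\infty$, gives sufficiency.

At hover, the lower bound is Theorem 1. Let $\delta_0=1/(800N_0^2)$. If $0<\pi-\kappa\le\delta_0$, Theorem 3 with $N^2=1/(800(\pi-\kappa))$ gives accuracy at most $C\ell(\pi-\kappa)$. If $\pi-\kappa>\delta_0$, Theorem 4 gives accuracy at most $C\ell/(\kappa-1)$. In its range, each is bounded by a universal multiple of $\ell(\pi-\kappa)/(\kappa-1)$. ∎

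**Remark 2.** Theorem 5 solves Problem 1 for symmetric vehicles up to constants at hover, and decides when $\varepsilon^*$ vanishes for every reference satisfying Assumption 1. Heading is not tracked. By Lemma 1, no continuous controller can make the attitude error uniformly small. □

**Remark 3.** Symmetry cannot be removed from Theorem 2(b). The Appendix shows that a vehicle with $J_1<J_2<J_3$ has $\varepsilon^*=0$ for every reference satisfying Assumption 1, once $\kappa$ is large enough. □

## VII. Numerical Examples

These values are evaluations of the theorems, not simulations.

The vehicle in [1] has $m=0.46$ kg, $T_{\max}=7$ N, and $J=\operatorname{diag}(2.24,2.9,5.3)\times10^{-3}$ kg·m². At hover, $\kappa\approx1.55$. By Theorem 2(a), continuous control has a positive error floor for every finite torque limit. The floor persists for all $T_{\max}<\pi mg\approx14.2$ N. Thus no continuous controller can match even the position guarantee of [1] on that vehicle.

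For a slowly turning symmetric lander with $\kappa=1.2$ and $\tau_{\max}/J_1=0.5$ rad/s², Earth gravity gives $\ell\approx19.6$ m. The explicit bound in (5) yields $\varepsilon^*>4.6$ m.

## VIII. Conclusion

Actuation limits turn the topological obstruction on $\mathrm{SO}(3)$ into a position error, measured uniformly over compact sets of initial states. For symmetric vehicles, this work determined its order at hover and identified exactly when it vanishes. The critical thrust ratio is $\pi$, independently of the torque limit.

The constants were not optimized. The tumbling controller establishes sharpness for the model (1) and is not proposed as a flight design. The exact threshold for asymmetric vehicles remains open, and no lower bound was proved here for thrust along an intermediate axis.

## Appendix: Asymmetric Vehicles with Large Thrust

**Proposition 1.** *If $J_1<J_2<J_3$, there is a finite $\kappa_1(J)$ such that $\varepsilon^*=0$ whenever Assumption 1 holds with $\kappa>\kappa_1(J)$.*

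*Proof.* Consider the solution $(R^0,\mu^0)$ of (11) with $\mu^0(0)=(\sqrt{1-r^2},0,r)$, where $R^0(0)$ is the shortest rotation taking $\mu^0(0)$ to $e_1$. Put $b^0=R^0e_3$, so that $b_1^0=\mu_3^0$. Linearization at $r=0$ gives, locally uniformly in $s$,
$$(b_1^0/r,\ b_2^0,\ b_3^0)\to(\cos\nu s,\ -\sin k_1s,\ \cos k_1s)\qquad(r\to0),$$
where $0<\nu^2=(k_1-k_2)(k_1-k_3)<k_1^2$. Every nonzero linear form changes sign on the limit curve. Hence, for a fixed small $r>0$, the origin is interior to the convex hull of $b^0([0,S])$ for some $S$. Take $S$ to be a multiple of the period of $\mu^0$. The arcs $b^0([jS,(j+1)S])$ are then rotated copies of the first.

Each of $\pm e_1,\pm e_2,\pm e_3$ is the mean force of a bounded nonnegative thrust profile on the first arc. Combine these profiles using the positive and negative parts of the components of a vector $a$. This gives a profile with mean force $a$ that depends continuously on $a$ and is bounded by $\kappa_1\|a\|$, for some $\kappa_1(J)$. For $\kappa>\kappa_1$, fix $M$ and $t_*$ so that $\kappa_1\|f+u_f\|\le T_{\max}$ after $t_*$.

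Apply $u=-h(0)/t_1$ until $t_1=1+t_*+\|h(0)\|$, which stops the rotation. Apply $u=R(t_1)\mu^0(0)$ for $N$ further time units, and $u=0$ afterwards. The attitude then follows a rotated copy of $R^0$ at speed $N$. Keep $T=0$ and the filter states at zero until the next complete arc begins.

On each subsequent arc, starting at a time $t'$, apply the profile with mean force $a(t')=f(t')+u_f(t')$. Feed (14) with
$$\hat p=\tilde p,\qquad \hat v=\dot{\tilde p}-\int_{t'}^t\big(Tb-a(t')\big)\,dt''.$$
The integral vanishes at the end of each arc, so $\hat v$ is continuous. Each arc lasts $S/N$, so (13) holds with $\bar d=O(1/N)$. Lemma 2(a) gives accuracy $O(1/N)$. All switching times and input profiles depend continuously on the initial state, so the controller is continuous in the sense of Definition 3. Letting $N\to\infty$ completes the proof. ∎
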